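# A Short Convergence Proof for GNCS on $l_1$ Problems with Convergent Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** GNCS is a reweighted least squares method for minimizing $\|A^Tx-b\|_p^p$. For $p=1$ and $A$ of full row rank, Li [4] showed that every limit point of the residuals satisfies complementary slackness, and that every limit point is a solution if the multiplier estimates converge. We give a short, self-contained proof of both theorems under the same assumptions. It rests on two estimates for a single iteration. It needs no uniform bound on scaled projections, no proof that the search directions tend to zero, and no information on the shape of the set of limit points.

**Key Words.** discrete estimation, $l_1$ problem, GNCS, affine scaling, global convergence

**Subject Classification.** AMS/MOS: 65K05, 65K10.

## 1. Introduction.

Fitting a linear model to data that contain outliers often leads to the problem

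$$
\min_{r\in\mathcal F}\ \phi(r)=\|r\|_1,\qquad \mathcal F=\{A^Tx-b:\ x\in\Re^n\}, \tag{1.1}
$$

where $A$ is an $n\times m$ matrix of rank $n$. Coleman and Li [2] proposed an affine scaling method for (1.1) and proved its convergence under primal and dual nondegeneracy. Li [3] extended it to $l_p$ problems, and the resulting method is called GNCS. It generates residuals $r_k$ together with multiplier estimates $\lambda_k$.

The main results of [4], Theorems 5 and 6 there, weaken the assumptions for $p=1$. The first shows that every limit point of $\{r_k\}$ satisfies complementary slackness. The second shows that every limit point solves (1.1), provided that $\{\lambda_k\}$ converges. We know of no proof at this level of generality other than the one in [4]. That proof bounds the multipliers by a theorem of Stewart [5], shows that the steps tend to zero, and studies the line search through a partition of the indices determined by a limit point.

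Here both theorems are derived from two facts about one iteration. First, the decrease in $\phi$ controls the error in complementary slackness. Second, if a multiplier exceeds one in magnitude and the multiplier vector has changed little, then the step gives the corresponding residual the sign of that multiplier. The first fact uses the quadratic majorant familiar from Weiszfeld's method (see [1]). The second is a quantitative form of the breakpoint argument of [4].

In §2 we state the method for $p=1$. The proofs are in §3, and in §4 we compare them with those of [4].

## 2. The GNCS method.

Let the rows of $Z$ be a basis for the null space of $A$, so that $\lambda=Z^Tw$ for some $w$ exactly when $A\lambda=0$. For such a $\lambda$ we have $\lambda^Tr=-\lambda^Tb$ for all $r\in\mathcal F$. We write $r_{jk}$ for the $j$th component of $r_k$, and similarly for other vectors.

Figure 1 is the algorithm of [4, Fig. 6] with $p=1$. In this case the sufficient decrease test of [4] always accepts the first trial stepsize, so the test is omitted. Descent at a breakpoint is measured by the right derivative, that is, by the gradient just beyond the breakpoint. We need only $\alpha_{\max}\ge1$, whereas [4] takes $\alpha_{\max}>2$.

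---

*Given $0<\gamma<1$, $0<\tau<1$, $\alpha_{\max}\ge 1$, a point $r_0\in\mathcal F$ with no zero component, and $\lambda_0\neq\operatorname{sgn}(r_0)$, repeat for $k=0,1,\dots$*

**Step 1.** Set $g_k=\operatorname{sgn}(r_k)$ and

$$
\eta_k=\max\Big\{\max_j\frac{|r_{jk}(g_{jk}-\lambda_{jk})|}{\phi(r_0)},\ \|\lambda_k\|_\infty-1\Big\},\qquad \theta_k=\frac{\eta_k}{\gamma+\eta_k},
$$

$$
c_{jk}=|g_{jk}-(1-\theta_k)\lambda_{jk}|,\qquad D_k^2=\operatorname{diag}(|r_{jk}|/c_{jk}).
$$

**Step 2.** Set $d_k=-A^T(AD_k^{-2}A^T)^{-1}Ag_k$ and $\lambda_{k+1}=g_k+D_k^{-2}d_k$.

**Step 3.** Let $f_k(\alpha)=\phi(r_k+\alpha d_k)$. A *breakpoint* is a value $\alpha>0$ at which a component of $r_k+\alpha d_k$ vanishes. Let $\beta_k^*$ be the first breakpoint below $\alpha_{\max}$ at which the right derivative of $f_k$ is nonnegative, or $\alpha_{\max}$ if there is none. Let $\alpha_k^-$ be the last breakpoint below $\beta_k^*$, or $0$ if there is none. Set

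$$
\alpha_k=\alpha_k^-+\tau_k(\beta_k^*-\alpha_k^-),\qquad \tau_k=\max\{\tau,1-\theta_k\}.
$$

If $\beta_k^*$ is not a breakpoint, $\alpha_k=\beta_k^*$ may be used instead. Put $r_{k+1}=r_k+\alpha_kd_k$.

FIG. 1. *The GNCS algorithm for $p=1$*

---

If $d_k=0$, or if $\eta_k=0$ for some $k\ge1$, then $Ag_k=0$, so $r_k$ is a solution and the method stops. We therefore consider an infinite run with $d_k\ne0$ and $\eta_k>0$. Then $0<\theta_k<1$, and Step 3 keeps every component of every $r_k$ nonzero.

The following bounds on the weights are a form of [4, Lemma 1]. They show in particular that $D_k$ is well defined.

**LEMMA 1.** *For all $j$ and $k$, $c_{jk}=1-(1-\theta_k)g_{jk}\lambda_{jk}$ and $(1-\gamma)\theta_k\le c_{jk}\le2$.*

*Proof.* We have $g_{jk}=\pm1$ and

$$
(1-\theta_k)|\lambda_{jk}|\le\frac{\gamma(1+\eta_k)}{\gamma+\eta_k}=1-(1-\gamma)\theta_k .\qquad ∎
$$

Step 2 gives $A\lambda_{k+1}=0$ and

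$$
d_{jk}=-\frac{|r_{jk}|}{c_{jk}}\,(g_{jk}-\lambda_{j,k+1}). \tag{2.1}
$$

Since $d_k$ lies in the range of $A^T$, we have $\lambda_{k+1}^Td_k=0$. Hence, for every $s\in\Re^m$,

$$
s^Td_k=(s-\lambda_{k+1})^Td_k=-\sum_j\frac{|r_{jk}|}{c_{jk}}\,(s_j-\lambda_{j,k+1})(g_{jk}-\lambda_{j,k+1}). \tag{2.2}
$$

The choice $s=g_k$ shows that $f_k'(0)<0$. As $f_k$ is convex and piecewise linear, $\beta_k^*$ minimizes it on $[0,\alpha_{\max}]$. We use two consequences.

* **(L1)** For every $\alpha\in[0,\alpha_{\max}]$, $\ \phi(r_k)-\phi(r_{k+1})\ge\tau\,(f_k(0)-f_k(\alpha))$. This follows from convexity and $\tau\beta_k^*\le\alpha_k\le\beta_k^*$.
* **(L2)** If $f_k$ has a negative right derivative at a breakpoint $\beta<\alpha_{\max}$, then $\alpha_k>\beta$. Indeed, $\beta<\beta_k^*$ by convexity, so $\beta\le\alpha_k^-<\alpha_k$.

By (L1), $\phi(r_k)$ is nonincreasing. Thus $\{\phi(r_k)\}$ converges and $\{r_k\}$ is bounded.

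## 3. Convergence Properties.

We begin with the two estimates for a single iteration. In their proofs we drop the subscript $k$ and write $\mu=\lambda_{k+1}$.

**LEMMA 2.** *For every $k$,*

$$
\phi(r_k)-\phi(r_{k+1})\ \ge\ \frac{\tau(1-\gamma)\theta_k}{4}\sum_j|r_{jk}|\,(g_{jk}-\lambda_{j,k+1})^2 .
$$

*Proof.* Let $\kappa=(1-\gamma)\theta$, so that $0<\kappa<1$ and $\kappa\le c_j\le2$. By (2.1) and (2.2),

$$
\Delta\stackrel{\rm def}{=}-g^Td=\sum_j\frac{c_jd_j^2}{|r_j|}=\sum_j\frac{|r_j|}{c_j}(g_j-\mu_j)^2\ \ge\ \frac12\sum_j|r_j|(g_j-\mu_j)^2 .
$$

Apply the inequality $|u|\le(r_j^2+u^2)/(2|r_j|)$ to $u=r_j+\kappa d_j$ and sum over $j$. This gives

$$
f(\kappa)\le f(0)-\kappa\Delta+\frac{\kappa^2}{2}\sum_j\frac{d_j^2}{|r_j|}\le f(0)-\frac{\kappa\Delta}{2}.
$$

Now use (L1) with $\alpha=\kappa$. ∎

**LEMMA 3.** *Suppose that $M=|\lambda_{i,k+1}|>1$ and*

$$
\|\lambda_{k+1}-\lambda_k\|_\infty<\frac{M-1}{M+3}\,\theta_k. \tag{3.1}
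$$

*Then $d_{ik}$ and $r_{i,k+1}$ both have the sign of $\lambda_{i,k+1}$.*

*Proof.* By (2.1), $d_i$ has the sign of $\mu_i$. If $r_i$ has this sign too, there is nothing more to prove. So assume $g_i\mu_i=-M$. We must show that the step carries the $i$th residual through zero.

By (2.1) and Lemma 1, each index $j$ with $g_j\mu_j<1$ has the breakpoint

$$
\beta_j=\frac{1-(1-\theta)g_j\lambda_j}{1-g_j\mu_j}=1-\theta+\frac{\theta+(1-\theta)g_j(\mu_j-\lambda_j)}{1-g_j\mu_j}.
$$

Put $\epsilon=\|\mu-\lambda\|_\infty$ and $\hat\beta=1-\theta+(\theta-\epsilon)/2$. By (3.1),

$$
\beta_i\le1-\theta+\frac{\theta+\epsilon}{1+M}<\hat\beta<1\le\alpha_{\max}.
$$

On the other hand, if $|\mu_j|<1$, then $0<1-g_j\mu_j<2$, and $\epsilon<\theta$ gives $\beta_j>\hat\beta$.

Let $s=\operatorname{sgn}(r+\alpha d)$ for $\alpha$ slightly larger than $\beta_i$. The right derivative of $f$ at $\beta_i$ is $s^Td$. Consider the products $(s_j-\mu_j)(g_j-\mu_j)$ in (2.2).

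* If $|\mu_j|<1$, then $\beta_j>\beta_i$. Thus $s_j=g_j$ and the product is a square.
* If $|\mu_j|\ge1$, the product is nonnegative whatever the signs $s_j$ and $g_j$ are. For $j=i$ it equals $M^2-1>0$.

Hence $s^Td<0$, and (L2) gives $\alpha_k>\beta_i$. ∎

The case in which $\eta_k$ becomes small is settled by weak duality. At a limit point $\bar r$ we write $\bar g=\operatorname{sgn}(\bar r)$. The values of $\bar g_j$ where $\bar r_j=0$ play no role.

**LEMMA 4.** *If $\liminf\eta_k=0$, then every limit point $\bar r$ of $\{r_k\}$ solves (1.1), and $\operatorname{diag}(\bar r)(\bar g-\lambda^*)=0$ for some $\lambda^*$ with $A\lambda^*=0$.*

*Proof.* Since $\|\lambda_k\|_\infty\le1+\eta_k$, there is a subsequence along which $\eta_k\to0$ and $\lambda_k\to\lambda^*$, with $A\lambda^*=0$ and $\|\lambda^*\|_\infty\le1$. For $k\ge1$,

$$
|\phi(r_k)+\lambda_k^Tb|=|r_k^T(g_k-\lambda_k)|\le m\,\phi(r_0)\,\eta_k .
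$$

Therefore $\phi(\bar r)=\lim\phi(r_k)=-b^T\lambda^*$, and so

$$
\phi(\bar r)=r^T\lambda^*\le\phi(r)\qquad\text{for all } r\in\mathcal F .
$$

Thus $\bar r$ is a solution. The equality $\|\bar r\|_1=\bar r^T\lambda^*$ forces $\lambda_j^*=\bar g_j$ whenever $\bar r_j\ne0$. ∎

In the remaining case, $\liminf\eta_k>0$, the numbers $\theta_k$ are bounded away from zero. Since $\{\phi(r_k)\}$ converges, Lemma 2 then gives

$$
\lim_{k\to\infty}|r_{jk}|\,(g_{jk}-\lambda_{j,k+1})^2=0\qquad\text{for every } j. \tag{3.2}
$$

We can now prove the two theorems, which carry the same numbers as in [4]. Both concern the iteration of Figure 1 with $A$ of rank $n$.

**THEOREM 5.** *The values $\phi(r_k)$ converge, and for each limit point $\bar r$ of $\{r_k\}$ there is a $\bar w$ with $\operatorname{diag}(\bar r)(\bar g-Z^T\bar w)=0$.*

*Proof.* Convergence of the values was shown in §2. By Lemma 4 we may assume $\liminf\eta_k>0$, so that (3.2) holds. Let $S=\{j:\bar r_j\ne0\}$. Along a subsequence with $r_k\to\bar r$, (3.2) gives $\lambda_{j,k+1}\to\bar g_j$ for all $j\in S$. Thus $\bar g_S$ lies in the closure of $\{\lambda_S:A\lambda=0\}$. This set is a linear subspace, hence closed, so it contains $\bar g_S$. ∎

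**THEOREM 6.** *If $\{\lambda_k\}$ converges, then each limit point of $\{r_k\}$ solves (1.1).*

*Proof.* Let $\lambda_k\to\bar\lambda$. By Lemma 4 it suffices to rule out $\liminf\eta_k>0$. Suppose that this inequality holds.

Since $\{r_k\}$ is bounded and $\lambda_{k+1}-\lambda_k\to0$, (3.2) implies $r_{jk}(g_{jk}-\lambda_{jk})\to0$ for every $j$. Hence $\eta_k\to\max\{0,\|\bar\lambda\|_\infty-1\}$, and so $|\bar\lambda_i|>1$ for some $i$. For this index, (3.2) gives $r_{ik}\to0$.

However, the left side of (3.1) tends to zero, while the right side has a positive limit. By Lemma 3, for all large $k$ both $r_{ik}$ and $d_{ik}$ have the sign of $\bar\lambda_i$. Then $|r_{ik}|$ is eventually increasing, which contradicts $r_{ik}\to0$. ∎

## 4. Comparison with the earlier proof.

The outline of §3 is due to Li [4]. This includes the two cases for $\eta_k$, the comparison of breakpoints, the use of a null vector of $A$ to evaluate a slope, and the final contradiction from a growing residual. The quadratic majorant also appears in [4, §2], where it defines a trial stepsize, but it is not used in the $l_1$ analysis there. The simplification comes from two changes.

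*The decrease is measured at the stepsize $(1-\gamma)\theta_k$.* In [4] it is measured using the first breakpoint. Keeping that breakpoint away from zero requires bounded multipliers, and hence Stewart's theorem. One then proves $d_k\to0$ and passes to the limit. The majorant in Lemma 2 is valid however many breakpoints are crossed, and it yields (3.2) directly. Closedness of a subspace then replaces boundedness of the multipliers.

*The slope is evaluated with $\lambda_{k+1}$ in place of $\bar\lambda$.* In [4] the indices are split according to whether the limiting residual vanishes. Those for which it vanishes are split again by the size and sign of the limiting multiplier, with separate treatment of $|\bar\lambda_j|=1$. With $\lambda_{k+1}$, the slope is given by the exact identity (2.2), in which no index with $|\lambda_{j,k+1}|\ge1$ can contribute a positive term. Only one breakpoint has to be compared with a threshold, and Lemma 3 involves no limit point at all.

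## 5. Conclusion.

We have proved the two $l_1$ convergence theorems of [4], under their original assumptions, using only elementary inequalities and linear algebra. As in [4], complementary slackness at limit points needs no hypothesis beyond full rank, while optimality is proved under the assumption that the multipliers converge. We do not settle whether that assumption can be removed.
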